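# LEARNING SPARSE DIFFERENTIAL NETWORKS FROM MANY UNLABELED NON-PARANORMAL SOURCES

Claude

*Autonomous unpublished manuscript*

**Abstract:** Rank-based estimators of a differential network can combine sources with different marginal transformations, provided that the source of every sample is recorded. We study what is lost when it is not. Each of two classes is a pool of at most $K$ unlabeled non-paranormal sources. The sources in a class share a latent $d\times d$ correlation matrix whose eigenvalues are bounded away from zero and infinity. Their margins are arbitrary continuous distributions, and no separation between them is assumed. Only the difference of the two precision matrices is sparse, with at most $s$ nonzero entries. From a number of samples polynomial in $s$ and $K$ and logarithmic in $d$, we estimate this difference with squared Frobenius error $O(\log K)$. If changed edges have size at least $\theta$, only $O(\theta^{-2}\log K)$ edges are missed or falsely reported, however large $s$ and $d$ are. When $K$ is large and the sample size is also at most polynomial in $K$, we show that $\min\{s,\theta^{-2}\log K\}$ is the minimax order of the number of errors. The optimal estimator takes exponential time. For every fixed integer $t$, a semidefinite relaxation makes $O(\theta^{-2}K^{2/t})$ errors in polynomial time, with a larger polynomial sample size.

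*Key words and phrases:* Batch effects, differential network analysis, Kendall's tau, minimax rates, non-paranormal models, sum of squares.

## 1. Introduction

Graphical models describe which parts of a large system interact directly. Often the scientific question concerns the interactions that change between two conditions, such as two subtypes of a tumor. These changes form the differential network. The data are usually pooled over laboratories, platforms and processing dates, and many of these factors are never recorded (Leek et al., 2010). Unrecorded factors can create false edges in gene networks (Parsana et al., 2019). It is therefore important to know how much of a differential network can still be learned in their presence.

For homogeneous data, Zhao et al. (2014) showed that a sparse difference of precision matrices can be estimated even when both matrices are dense. Yuan et al. (2017) introduced the lasso-penalized D-trace loss for this purpose. Nikahd and Motahari (2025) computed its solution path and extended its guarantees to multi-source non-paranormal data, in which each source applies its own monotone transformation to each variable. Under an irrepresentability condition, they recover the network exactly at the same order of sample size as in the homogeneous analysis.

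Their estimator computes Kendall's tau inside each source, so it needs the source labels. Simple pooling is not a substitute. Suppose that the latent variables are independent and that one of two equally large sources is shifted above the other in every variable. Then the pooled Kendall's tau tends to $1/2$ for every pair of variables.

Two lines of work address hidden heterogeneity. The first models it by linear latent factors, under incoherence or pervasiveness conditions (Chandrasekaran et al., 2012; Shah et al., 2020; Na et al., 2021). This does not cover arbitrary monotone distortions.

The second fits a mixture. Mazo and Averyanov (2019) and Levine and Mazo (2024) give algorithms for copula mixtures with nonparametric margins. Zhang et al. (2026) study clustering when a single transformation maps the data to a Gaussian mixture. Gaussian mixtures with a fixed number $K$ of components can be learned without separation (Belkin and Sinha, 2010; Moitra and Valiant, 2010), but the cost is exponential in $K$. Even in one dimension, a common variance can be estimated from $m$ samples only at the rate $m^{-1/(2K)}$ (Wu and Yang, 2020).

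These results suggest that a given edge cannot be trusted once there are many hidden sources. We show that the total number of edges that must be lost is nevertheless only logarithmic in the number of sources.

### 1.1 Our contribution

We take the model of Nikahd and Motahari (2025) and remove the source labels. We assume continuous margins, known bounds on the eigenvalues of the latent correlation matrices, and known upper bounds $K$ and $s$ on the number of sources and the sparsity. We need no irrepresentability, no separation between sources, and no lower bound on the size of a source.

On the statistical side, order $Ks(s+K^2)\log(md)$ samples per class give squared Frobenius error $O(\log K)$. This yields $O(\theta^{-2}\log K)$ wrong edges when changes have size at least $\theta$ (Theorem 2). We are not aware of an earlier error bound in this model that allows the number of unlabeled sources to grow polynomially with the sample size.

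On the side of optimality, suppose that $K$ is large and that $m$ is at most a fixed power of $K$. Then every estimator makes order $\min\{s,\theta^{-2}\log K\}$ errors on some instance (Theorem 3). The same bound holds up to a factor $\log\log m$ whenever $K$ exceeds a multiple of $\log m$.

On the computational side, the optimal estimator solves a convex program with exponentially many constraints. For each fixed $t$, a relaxation of size $(md)^{O(t)}$ makes $O(\theta^{-2}K^{2/t})$ errors from order $Ks^{4t}\log(md)$ samples.

The method does not estimate the labels or the transformations. It weights pairs of samples so that they behave like pairs drawn from a single source. Selecting data through moment bounds comes from robust and list-decodable mean estimation (Charikar et al., 2017; Hopkins and Li, 2018; Kothari et al., 2018). The closest precedent is the use of differences of pairs for sparse means by Diakonikolas et al. (2022). Our sources are not translates of one another, and our target is a correlation matrix. The additional steps are to control the Kolmogorov distances between all paired margins, and to convert that control into a dimension-free bound for Kendall's matrix.

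Section 2 presents the method and its guarantees, Section 3 the optimality results, and Section 4 the conclusions. All proofs are in the Supplementary Material that follows them.

### 1.2 Notations

We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. The Euclidean, Frobenius and operator norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{op}$. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. For a $d\times d$ matrix $A$, let
$$\|A\|_{(q)}=\max_{|T|\le q}\|A_{T,T}\|_F,$$
and let $\|A\|_{[p]}$ be the Euclidean norm of its $p$ largest entries in absolute value. Then
$$\|A\|_{(2s)}\le\|A\|_{[4s^2]}\le\|A\|_{(8s^2)}.\tag{1.1}$$

Fix $\kappa\in(0,1/2]$. Let $\mathcal C$ be the convex set of $d\times d$ correlation matrices with eigenvalues in $[\kappa,1/\kappa]$. Put $\sigma^2=2/\kappa^2$ and $B=26/\kappa^2$. Positive constants $c,C,C_0,\dots$ depend only on $\kappa$. We assume $d,K\ge2$ and $s\ge1$.

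## 2. Material and Methods

### 2.1 Non-paranormal graphical models

Let $F=(F_1,\dots,F_d)$ be continuous distribution functions and let $\Phi$ be the standard normal distribution function. We write $X\sim\mathrm{NPN}(\Sigma,F)$ if $X_j=F_j^{-1}(\Phi(Z_j))$ with $Z\sim N(0,\Sigma)$. The zeros of $\Sigma^{-1}$ give the conditional independences of $X$ (Liu et al., 2009). The Kendall matrix $\tau$ of $X$ satisfies $\Sigma=\sin(\pi\tau/2)$ entrywise.

### 2.2 Unlabeled collection of datasets

An *unlabeled collection* of size $m$ with matrix $\Sigma$ consists of independent vectors
$$X^{(a)}\sim\mathrm{NPN}(\Sigma,F_{\ell(a)}),\qquad a\in[m].$$
The label map $\ell:[m]\to[K]$ and the continuous margins $F_r=(F_{r1},\dots,F_{rd})$ are arbitrary and unknown. Some labels may be unused. Mixtures with random labels are covered by conditioning on the labels.

### 2.3 Problem setting

We observe two independent unlabeled collections, of sizes $m$ and $m'$, with matrices $\Sigma,\Sigma'\in\mathcal C$. Their sources may be unrelated. Put $m_0=\min\{m,m'\}$. We assume that
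$$\Delta^*=\Sigma^{-1}-(\Sigma')^{-1}$$
has at most $s$ nonzero entries. Its edge set is $\mathcal E^*=\{(j,k):j<k,\ \Delta^*_{jk}\ne0\}$.

We say that an instance has *signal* $\theta$ if $|\Delta^*_{jk}|\ge\theta$ on $\mathcal E^*$. The number of errors of an estimate $\widehat{\mathcal E}$ is the size of the symmetric difference $\widehat{\mathcal E}\triangle\mathcal E^*$.

### 2.4 Proposed algorithm

Given $\widehat\Sigma,\widehat\Sigma'\in\mathcal C$, let $\widehat\Delta$ minimize the lasso-penalized D-trace loss
$$\tfrac14\big(\langle\widehat\Sigma\Delta,\Delta\widehat\Sigma'\rangle+\langle\widehat\Sigma'\Delta,\Delta\widehat\Sigma\rangle\big)+\langle\Delta,\widehat\Sigma-\widehat\Sigma'\rangle+\lambda\|\Delta\|_1.\tag{2.1}$$
The sign of the linear term makes $\Delta^*$ the unpenalized population minimizer. The objective is strongly convex.

Hidden sources can leave some entries of $\widehat\Sigma$ badly wrong, so the usual entrywise analysis does not apply. The following lemma needs only Frobenius control on small blocks.

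**Lemma 1.** *Suppose that $\|\widehat\Sigma-\Sigma\|_{(2s)}\le\eta$ and $\|\widehat\Sigma'-\Sigma'\|_{(2s)}\le\eta$. If $\lambda\ge4\eta/(\kappa^2\sqrt s)$, then $\|\widehat\Delta-\Delta^*\|_F\le6\lambda\sqrt s/\kappa^2$.*

The procedure has a *level* $t$, which is a positive integer or the symbol $\star$. Its error and its sample size are governed by
$$\beta_t=tK^{2/t},\quad n_t(q)=tKq^{2t},\qquad\qquad \beta_\star=\log K,\quad n_\star(q)=Kq(q+K^2).$$

**Algorithm 1.** *Differential network estimation without source labels.*

*Require:* the two collections, the bounds $K,s,\kappa$, a level $t$ and a threshold $\theta$.

1. If $t=\star$, set $q=2s$ and $\|\cdot\|_\bullet=\|\cdot\|_{(2s)}$. Otherwise set $q=8s^2$ and $\|\cdot\|_\bullet=\|\cdot\|_{[4s^2]}$.
2. For each class, pair the samples at random and find weights $w$ in the set $\mathcal W_t(q)$ of Section 2.5. Use uniform weights if this set is empty.
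3. For each class, project the matrix $\widetilde\Sigma(w)$ of (2.2) onto $\mathcal C$ in the norm $\|\cdot\|_\bullet$. Call the results $\widehat\Sigma$ and $\widehat\Sigma'$.
4. Minimize (2.1) with $\lambda=C_1\sqrt{\beta_t/s}$.

*Return:* $\widehat\Delta$ and $\widehat{\mathcal E}=\{(j,k):j<k,\ |\widehat\Delta_{jk}|>\theta/2\}$.

### 2.5 Covariance matrix estimation

Consider one class. Permute its samples uniformly at random and form $N=\lfloor m/2\rfloor$ disjoint pairs $(X_i,\tilde X_i)$. Let $\xi_i=\operatorname{sign}(X_i-\tilde X_i)$ and $M=\lceil m/(20K)\rceil$. The candidate weights are
$$\mathcal P=\Big\{w\in[0,1/M]^N:\ \sum_iw_i=1\Big\}.$$
Each $w\in\mathcal P$ gives the estimates
$$\widehat\tau(w)=\sum_iw_i\xi_i\xi_i^\intercal,\qquad\widetilde\Sigma(w)=\sin\{\pi\widehat\tau(w)/2\}.\tag{2.2}$$

To choose $w$, attach $m+1$ features to each pair $i$ and variable $j$:
$$\varphi_{i,j0}=\xi_{ij},\qquad \varphi_{i,jg}=\mathbb 1\{X_{ij}\le X^{(g)}_j\}-\mathbb 1\{\tilde X_{ij}\le X^{(g)}_j\},\quad g\in[m].$$
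Call a coefficient vector $v=(v_{jg})$ *$q$-simple* if it has at most $q$ nonzero entries and at most one for each $j$.

Let $\mathcal I$ be the polynomial ideal generated by the products $v_{jg}v_{jg'}$ with $g\ne g'$. For homogeneous polynomials (forms) $P,Q$ in $v$ of the same even degree, write $P\preceq Q$ if $Q-P$ is a sum of squares of forms plus a form in $\mathcal I$. This is a semidefinite condition on the coefficients. It implies $P(v)\le Q(v)$ for every $q$-simple $v$.

The *moment constraint of order $t$* asks for a tensor $H$ such that
$$\Big\|\sum_iw_i\varphi_i^{\otimes2t}-H\Big\|_\infty\le q^{-t},\qquad\langle H,v^{\otimes2t}\rangle\preceq(Bt)^t\|v\|^{2t}.\tag{2.3}$$
A $q$-simple $v$ has $\|v\|_1^2\le q\|v\|^2$. For such $v$, (2.3) therefore gives
$$\sum_iw_i\langle v,\varphi_i\rangle^{2t}\le(2Bt)^t\|v\|^{2t}.\tag{2.4}$$

The *tail constraint* asks that, for every $q$-simple $v$ with $\|v\|_\infty\le1$,
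$$\sum_iw_i\Big(\langle v,\varphi_i\rangle-\tfrac14\|v\|^2-4\sigma^2\log K\Big)_+\le\frac{5\sigma^2}{K^2}.\tag{2.5}$$

For integer $t$, the set $\mathcal W_t(q)$ consists of the $w\in\mathcal P$ that satisfy the moment constraints of orders $1$ and $t$. The set $\mathcal W_\star(q)$ consists of those that satisfy the moment constraint of order $1$ and the tail constraint. These sets are convex and depend on the data only through pooled ranks.

**Theorem 1.** *Consider an unlabeled collection with $\Sigma\in\mathcal C$, an integer $q\ge1$ and any level $t$. Suppose that $m\ge C_0n_t(q)\log(md)$. With probability at least $1-1/(md)$, the set $\mathcal W_t(q)$ is nonempty and each of its elements satisfies*
$$\|\widetilde\Sigma(w)-\Sigma\|_{(q)}^2\le C\beta_t.$$

The proof, given in Section S2, has three parts. First, at least $M$ pairs fall within a source, and uniform weights on $M$ of them are feasible. Second, a pair from two different sources has a large mean in a simple direction determined by those sources. There are only $K^2$ such directions for a given block of variables, so the constraints force the paired margins to be close on average. Third, closeness of the margins bounds the bias of Kendall's matrix, and the freedom to choose $w$ costs only $O(\log K)$.

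**Remark 1.** With $q=d$ and $t=\star$, Theorem 1 estimates the whole correlation matrix with squared Frobenius error $O(\log K)$. This uses order $Kd(d+K^2)\log(md)$ samples and no sparsity.

### 2.6 Sample complexity analysis

**Theorem 2.** *There are constants $C_0,C_1,C$ with the following property. In the setting of Section 2.3, run Algorithm 1 at any level $t$. Suppose that $m\ge C_0n_t(q)\log(md)$ and $m'\ge C_0n_t(q)\log(m'd)$, with $q$ as in the algorithm. Then, with probability at least $1-2/(m_0d)$,*
$$\|\widehat\Delta-\Delta^*\|_F^2\le C\beta_t.$$
*On the same event, if the instance has signal $\theta$, then*
$$|\widehat{\mathcal E}\triangle\mathcal E^*|\le 4C\beta_t/\theta^2.$$

The proof is given in Section S3.

**Remark 2.** For integer $t$, step 2 is a semidefinite program of size $(md)^{O(t)}$. Step 3 is a semidefinite program of polynomial size, because
$$\|A\|_{[p]}^2=\min_{a\ge0}\Big\{pa+\sum_{j,k}(A_{jk}^2-a)_+\Big\}.$$
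Step 4 is a convex quadratic program. Ignoring rounding errors, as is customary, each fixed integer level therefore runs in polynomial time. In particular, fix $\epsilon>0$ and let $K$ be at most a fixed power of $s$. Then polynomial time and $\mathrm{poly}(s)\log d$ samples suffice for $O(\theta^{-2}s^\epsilon)$ errors.

## 3. Results on Optimality

### 3.1 A lower bound

The bound of Theorem 2 does not decrease with the sample size. The next theorem shows that this is largely unavoidable when there are many sources.

**Theorem 3.** *Let $d\ge s\ge4$, $0<\theta\le3/8$ and $K\ge9\log m_0+28$. For every estimator $\widehat{\mathcal E}$ there is an instance of Section 2.3 with signal $\theta$ on which, with probability at least $1/3$,*
$$|\widehat{\mathcal E}\triangle\mathcal E^*|\ge c\min\Big\{s,\ \frac{\log K}{\theta^2\log(e+\log m_0/\log K)}\Big\}.$$
*Here $c$ is an absolute constant.*

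The proof is given in Section S4. It uses moment matching, as in Wu and Yang (2020), in a dimension that grows with $\log K$. Regev and Vijayaraghavan (2017) used Gaussian mixtures in logarithmic dimension to prove lower bounds for mean estimation.

The sources in the construction are Gaussian and differ only by shifts. The two correlation matrices are block diagonal, and the support of $\Delta^*$ is a union of whole blocks. The irrepresentability condition of Nikahd and Motahari (2025) therefore holds on these instances.

### 3.2 The minimax number of errors

Let $\mathcal R$ be the smallest integer such that some estimator makes at most $\mathcal R$ errors, with probability at least $3/4$, on every instance with signal $\theta$.

**Corollary 1.** *Fix $A\ge1$, and let $K$ exceed a constant depending on $A$. Let $d\ge s\ge4$ and $0<\theta\le3/8$. Suppose that the sample sizes satisfy the condition of Theorem 2 at level $\star$, and that $m_0\le K^A$. Then*
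$$\mathcal R\asymp\min\Big\{s,\ \frac{\log K}{\theta^2}\Big\},$$
*with constants depending only on $\kappa$ and $A$.*

For example, the conditions hold for large $s$ if $K=s$, $m=m'=s^6$ and $s\le d\le e^s$. For fixed $\theta$, the network may then have order $s$ edges, and the optimal number of errors has order $\log s$.

## 4. Conclusions

In well-conditioned non-paranormal models, $K$ unlabeled sources with arbitrary continuous margins cost $O(\theta^{-2}\log K)$ edges of a sparse differential network, given enough samples. This order is optimal in the polynomial regime of Corollary 1. The only change to the labeled procedure is in the covariance step, where the weights of Kendall's tau are found by convex programming and the estimate is projected onto $\mathcal C$.

Several questions remain. We do not know whether the order $\log K$ can be attained in polynomial time. We do not claim that the sample sizes are optimal, or that the error bound is sharp when $K$ is below order $\log m$. The results are theoretical, and the programs would need specialized solvers at genomic scale.

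## Supplementary Material

### S1. Functions of correlated Gaussian pairs

Let $Z,\tilde Z$ be independent $N(0,\Sigma)$ vectors with $\Sigma\in\mathcal C$, and put $Y_j=(Z_j,\tilde Z_j)$. Following the treatment of Gaussian signs by Barber and Kolar (2018), write
$$Y=\sqrt\kappa\,W+V.$$
Here $W$ is standard normal in $\mathbb R^{2d}$, and $V$ is an independent centered Gaussian vector whose covariance has operator norm at most $1/\kappa$.

For measurable $f:\mathbb R^2\to[-1,1]$, the function $\bar f(a)=\mathbb Ef(\sqrt\kappa W_j+a)$ is smooth. Its gradient is $\kappa^{-1/2}\mathbb E\{W_jf(\sqrt\kappa W_j+a)\}$, so
$$\|\nabla\bar f\|\le\kappa^{-1/2}.\tag{S.1}$$

We use the following published results.

* An $L$-Lipschitz function of a standard Gaussian vector is sub-Gaussian about its mean, with variance proxy $L^2$. A convex $1$-Lipschitz function of independent variables in $[-1,1]$ is sub-Gaussian about its mean, with an absolute variance proxy (Talagrand's inequality). See Boucheron et al. (2013).
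* Suppose that $x$ is centered and that every convex $1$-Lipschitz function of $x$ is sub-Gaussian about its mean, with variance proxy at most $C$. Adamczak (2015) proves that, for every matrix $A$ and $u>0$,
$$\mathbb P(|x^\intercal Ax-\mathbb Ex^\intercal Ax|\ge u)\le2\exp\big(-c\min\{u^2/\|A\|_F^2,\ u/\|A\|_{op}\}\big).$$

**Lemma 2.** *Let $x_j=f_j(Y_j)-\mathbb Ef_j(Y_j)$ with $|f_j|\le1$.*

*(a) For every $u$, $\mathbb E\exp\langle u,x\rangle\le\exp(\sigma^2\|u\|^2/2)$.*

*(b) If $\|A\|_{op}\le c$, then $\mathbb E\exp(x^\intercal Ax-\mathbb Ex^\intercal Ax)\le\exp(C\|A\|_F^2)$.*

*Proof.* (a) Given $V$, the coordinates are independent, and Hoeffding's lemma gives variance proxy $\|u\|^2$. By (S.1), the conditional mean of $\langle u,x\rangle$ is a $(\|u\|/\kappa)$-Lipschitz function of a standard Gaussian vector. The two proxies add to at most $\sigma^2\|u\|^2$.

(b) Let $\Psi$ be convex and $1$-Lipschitz. Let $\mathbb E_a$ denote expectation when $Y\sim N(a,\kappa I)$, and put $\psi(a)=\mathbb E_a\Psi(x)$. Talagrand's inequality gives
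$$\log\mathbb E_ae^{u\{\Psi(x)-\psi(a)\}}\le Cu^2\qquad(u\in\mathbb R).$$
The variational inequality for relative entropy then yields
$$u\{\psi(a')-\psi(a)\}\le Cu^2+\|a-a'\|^2/(2\kappa).$$
Optimizing over $u$ shows that $\psi$ is $C$-Lipschitz. Hence $\psi(V)$, and therefore $\Psi(x)$, is sub-Gaussian with bounded variance proxy. Adamczak's tail bound applies, and integrating it gives (b). ∎

The next lemma is a sum-of-squares moment bound in the spirit of Kothari et al. (2018). Working modulo $\mathcal I$ makes its constant independent of the number of features.

**Lemma 3.** *Let $f_{jg}(Y_j)$ be finitely many centered variables with $|f_{jg}|\le1$, and let $L(v)=\sum_{j,g}v_{jg}f_{jg}(Y_j)$. Then $\mathbb EL(v)^{2t}\preceq(Bt)^t\|v\|^{2t}$ for every integer $t\ge1$.*

*Proof.* We use three properties of $\preceq$.

1. It is preserved by expectations, because it is defined by a convex cone in a finite-dimensional space.
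2. Jensen's inequality $(\mathbb EL)^{2t}\preceq\mathbb EL^{2t}$ holds for random linear forms. Indeed, $a^{2t}-b^{2t}-2tb^{2t-1}(a-b)$ is a nonnegative binary form, and hence a sum of squares. Substitute $a=L$ and $b=\mathbb EL$, and take expectations.
3. If $0\preceq P\preceq Q$ are quadratic forms, then $P^t\preceq Q^t$. This follows by factoring $Q^t-P^t$.

Write $L=L_1+L_2$ with $L_2=\sum v_{jg}\bar f_{jg}(V_j)$.

Let $W^*$ be an independent copy of $W$, and put $a_{jg}=f_{jg}(Y_j)-f_{jg}(\sqrt\kappa W_j^*+V_j)$. Then $L_1=\mathbb E(\sum v_{jg}a_{jg}\mid V,W)$. Given $V$, the vectors $a_j=(a_{jg})_g$ are independent and symmetric. They may therefore be multiplied by the signs of independent standard normals $\gamma_j$ without changing their law. Since $\operatorname{sign}\gamma_j=\sqrt{\pi/2}\,\mathbb E(\gamma_j\mid\operatorname{sign}\gamma_j)$, two applications of Jensen's inequality give
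$$\mathbb EL_1^{2t}\preceq(\pi/2)^t(2t-1)!!\ \mathbb E\Big\{\sum_j\langle v_j,a_j\rangle^2\Big\}^t.$$
Modulo $\mathcal I$, the sum in braces equals $\sum v_{jg}^2a_{jg}^2\preceq4\|v\|^2$. Thus $\mathbb EL_1^{2t}\preceq(2\pi)^t(2t-1)!!\,\|v\|^{2t}$.

For $L_2$ we use the rotation argument of Maurey and Pisier (Pisier, 1986). Let $V^*$ be an independent copy of $V$. Integrate the derivative of $L_2$ along $V\sin\vartheta+V^*\cos\vartheta$ for $0\le\vartheta\le\pi/2$. At each $\vartheta$, the position and the velocity are independent copies of $V$. Since $\mathbb EL_2=0$, Jensen's inequality gives
$$\mathbb EL_2^{2t}\preceq(\pi/2)^{2t}\,\mathbb E\langle\nabla_VL_2,V^*\rangle^{2t}\preceq(\pi/2)^{2t}(2t-1)!!\,\kappa^{-t}\,\mathbb E\|\nabla_VL_2\|^{2t}.$$
Modulo $\mathcal I$, the form $\|\nabla_VL_2\|^2$ equals $\sum v_{jg}^2\|\nabla\bar f_{jg}\|^2\preceq\kappa^{-1}\|v\|^2$.

Finally, $L^{2t}\preceq2^{2t-1}(L_1^{2t}+L_2^{2t})$ and $(2t-1)!!\le t^t$. The resulting constant is at most $(8\pi t/\kappa^2)^t\le(Bt)^t$. ∎

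For two sources $r,r'$ and a set $T\subseteq[d]$, define
$$\varepsilon_j=\sup_z|F_{rj}(z)-F_{r'j}(z)|,\qquad e_{rr'}(T)=\sum_{j\in T}\varepsilon_j^2.$$

**Lemma 4.** *Let $X\sim\mathrm{NPN}(\Sigma,F_r)$ and $\tilde X\sim\mathrm{NPN}(\Sigma,F_{r'})$ be independent, and let $\xi=\operatorname{sign}(X-\tilde X)$. There are constants $c_0\le1$ and $C_2$ such that every symmetric $A$ supported on $T\times T$ with $\|A\|_{op}\le c_0$ satisfies*
$$\log\mathbb E\exp\langle A,\xi\xi^\intercal-\tau\rangle\le C_2\{\|A\|_F^2+e_{rr'}(T)\}.$$

*Proof.* Put $\mu=\mathbb E\xi$. Then $\mu_j=2\int(F_{r'j}-F_{rj})\,dF_{rj}$, so $|\mu_j|\le2\varepsilon_j$.

Let $\xi^\circ=\operatorname{sign}(Z-\tilde Z)$, which is centered and has covariance $\tau$. If $X_j>\tilde X_j$, then
$$\Phi(Z_j)=F_{rj}(X_j)\ge F_{rj}(\tilde X_j)\ge\Phi(\tilde Z_j)-\varepsilon_j.$$
The symmetric statement holds if $X_j<\tilde X_j$. Almost surely, therefore, $\xi_j\ne\xi_j^\circ$ implies $|\Phi(Z_j)-\Phi(\tilde Z_j)|\le\varepsilon_j$. This event has conditional probability at most $2\varepsilon_j$ given either $Z_j$ or $\tilde Z_j$. Consequently
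$$\mathbb E\big\{|\xi_j-\xi_j^\circ|\,(1+|Z_j|+|\tilde Z_j|)\big\}\le12\varepsilon_j.\tag{S.2}$$

Take $k\ne j$ and put $\rho=\Sigma_{jk}$, so that $1-\rho^2\ge\kappa$. Given $Y_j$, the law of $Y_k$ is $N(\rho Y_j,(1-\rho^2)I_2)$. Its relative entropy with respect to $N(0,I_2)$ is at most $\rho^2(\|Y_j\|^2/2+1/\kappa)$. By Pinsker's inequality, every $f$ with $|f|\le1$ satisfies
$$|\mathbb E\{f(Y_k)\mid Y_j\}-\mathbb Ef(Y_k)|\le C|\rho|(1+|Z_j|+|\tilde Z_j|).$$
Together with (S.2), this gives $|\operatorname{Cov}(\xi_j-\xi_j^\circ,f(Y_k))|\le C|\rho|\varepsilon_j$. Now
$$\operatorname{Cov}(\xi_j,\xi_k)-\tau_{jk}=\operatorname{Cov}(\xi_j-\xi_j^\circ,\xi_k)+\operatorname{Cov}(\xi_j^\circ,\xi_k-\xi_k^\circ),$$
so $|\operatorname{Cov}(\xi_j,\xi_k)-\tau_{jk}|\le C|\Sigma_{jk}|(\varepsilon_j+\varepsilon_k)$. The same bound holds for $j=k$, where the left side equals $\mu_j^2$. Every row of $\Sigma$ has norm at most $1/\kappa$, and hence
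$$\|(\operatorname{Cov}\xi-\tau)_{T,T}\|_F^2\le Ce_{rr'}(T).\tag{S.3}$$

With $x=\xi-\mu$, we have
$$\langle A,\xi\xi^\intercal-\tau\rangle=(x^\intercal Ax-\mathbb Ex^\intercal Ax)+2\mu^\intercal Ax+\mu^\intercal A\mu+\langle A,\operatorname{Cov}\xi-\tau\rangle.$$
By the Cauchy–Schwarz inequality and Lemma 2, the sum of the first two terms has log moment generating function at most $C\|A\|_F^2+C\|\mu_T\|^2$. By (S.3), the last two terms sum to at most $\|\mu_T\|^2+C\|A\|_F\,e_{rr'}(T)^{1/2}$. Since $\|\mu_T\|^2\le4e_{rr'}(T)$, the lemma follows. ∎

### S2. Proof of Theorem 1

Put $\delta=(md)^{-4}$. We exclude at most seven events of probability at most $\delta$, and $7\delta\le1/(md)$. The sample size condition implies $K,q\le m$. It also implies that $M$ exceeds any prescribed multiple of $q^2\log(md)$ when $C_0$ is large.

**Step 1: many pairs fall within a source.** Reveal the pairs one at a time. Before each of the first $\lfloor m/4\rfloor$ pairs, some number $n\ge m/2\ge2K$ of samples remains. By convexity, the next pair falls within a source with probability at least $(n/K-1)/(n-1)\ge1/(2K)$.

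The number of such pairs therefore dominates a binomial variable with mean at least $m/(10K)$. By Chernoff's bound it is at least $M$, except with probability $e^{-m/(80K)}\le\delta$.

Condition on such a permutation. The pairs are now independent, and each has a fixed *type* $(r,r')\in[K]^2$. Let $I^\circ$ be a set of $M$ pairs with $r=r'$, and let $w^\circ$ be uniform on $I^\circ$.

**Step 2: $w^\circ$ is feasible.** We first replace the thresholds by deterministic ones. Let $R=Km^6d^5$. For each $j$, cut the line into $R$ right-closed cells of equal mass under $K^{-1}\sum_rF_{rj}$. Each cell has mass at most $K/R$ under every source. Except with probability $dm^2K/R=\delta$, no two observations of the same variable share a cell.

On this event, each threshold $X_j^{(g)}$ can be moved to the right endpoint of its cell, possibly $+\infty$, without changing any feature. It thus suffices to consider at most $d(R+1)$ deterministic features, including the signs. For $i\in I^\circ$ they are centered, because they are antisymmetric and the pair is exchangeable.

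Consider a moment constraint of integer order $t$. By Hoeffding's inequality, every product of $2t$ deterministic features has an average over $I^\circ$ within $q^{-t}$ of its expectation, except with probability
$$2\{d(R+1)\}^{2t}\exp(-Mq^{-2t}/2)\le\delta.$$
Let $H$ collect these expectations for the features that occur. Lemma 3 holds for every choice of features, so averaging it over $I^\circ$ gives (2.3). The same argument covers order $1$.

At level $\star$ we also need (2.5). Fix a $q$-simple combination $v$ of deterministic features. For $i\in I^\circ$, put $D_i=\langle v,\varphi_i\rangle-\|v\|^2/4$. Lemma 2(a) gives $\mathbb Ee^{D_i/(2\sigma^2)}\le1$, and hence
$$\mathbb E\exp\Big\{\frac{(D_i-4\sigma^2\log K)_+}{2\sigma^2}\Big\}\le1+K^{-2}\le e^{1/K^2}.$$
By Markov's inequality, the left side of (2.5) at $w^\circ$ is at most $4\sigma^2/K^2$, except with probability $e^{-M/K^2}$.

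Apply this to all such combinations whose coefficients are multiples of $1/(2qK^2)$ in $[-1,1]$. There are at most $\exp\{Cq\log(md)\}$ of them. Since $m\ge C_0K^3q\log(md)$, the total failure probability is at most $\delta$. Rounding a general $v$ to this grid changes each $D_i$ by at most $1/K^2\le\sigma^2/K^2$. This proves (2.5), so $w^\circ\in\mathcal W_t(q)$.

**Step 3: the cost of choosing weights.** Let $\alpha$ range over a set of size at most $\exp\{Cq^2\log(md)\}$. Suppose that, for each $\alpha$, the variables $\zeta_{1\alpha},\dots,\zeta_{N\alpha}$ are independent and satisfy $\mathbb Ee^{\zeta_{i\alpha}}\le1$. We claim that, except with probability $\delta$,
$$\sum_iw_i\zeta_{i\alpha}\le8\log K\qquad\text{for all }\alpha\text{ and all }w\in\mathcal P.\tag{S.4}$$

The extreme points of $\mathcal P$ are the uniform weights on sets of $M$ pairs. There are $\binom NM\le(10eK)^M$ of them. For each extreme point and each $\alpha$, Markov's inequality bounds the probability that the sum exceeds $\log(10eK)+1$ by $(10eK)^{-M}e^{-M}$. Since $\log(10eK)+1\le8\log K$, a union bound and linearity in $w$ prove the claim.

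**Step 4: feasible weights pair similar margins.** For each type $(r,r')$ and each $j$, choose a deterministic point $z_{rr'j}$ at which $|F_{rj}-F_{r'j}|$ is largest. Put
$$u_{rr'j}=F_{rj}(z_{rr'j})-F_{r'j}(z_{rr'j}).$$
For a pair $i$ of this type and $|T|\le q$, write $e_i=e_{rr'}(T)$ and
$$y_i=\sum_{j\in T}u_{rr'j}\big(\mathbb 1\{X_{ij}\le z_{rr'j}\}-\mathbb 1\{\tilde X_{ij}\le z_{rr'j}\}\big).$$
Then $\mathbb Ey_i=e_i$, and Lemma 2(a) gives $\mathbb E\exp\{(e_i/2-y_i)/\sigma^2\}\le1$. Apply (S.4) with $T$ as the index. For all $T$ and all $w\in\mathcal P$,
$$\tfrac12\sum_iw_ie_i\le\sum_iw_iy_i+8\sigma^2\log K.\tag{S.5}$$

On the observed data, the feature with threshold $z_{rr'j}$ equals the feature whose threshold is the largest observation not exceeding $z_{rr'j}$. If there is no such observation, the feature vanishes, as does the feature at the largest observation. Hence each type has a $q$-simple vector $v^{rr'}$ with
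$$\|v^{rr'}\|_\infty\le1,\qquad\|v^{rr'}\|^2=e_{rr'}(T),\qquad\langle v^{rr'},\varphi_i\rangle=y_i\ \text{ for all pairs }i\text{ of that type}.$$

Let $w\in\mathcal W_\star(q)$. Apply (2.5) to each $v^{rr'}$, retain only the pairs of type $(r,r')$, and sum over the $K^2$ types. This gives
$$\sum_iw_iy_i\le\tfrac14\sum_iw_ie_i+4\sigma^2\log K+5\sigma^2.$$

Now let $t$ be an integer and $w\in\mathcal W_t(q)$. Put $\omega_i=y_i/\sqrt{e_i}$, with $\omega_i=0$ if $e_i=0$. Summing (2.4) over the types in the same way gives $\sum_iw_i\omega_i^{2t}\le K^2(2Bt)^t$. Since $y_i\le e_i/4+\omega_i^2$, Jensen's inequality yields
$$\sum_iw_iy_i\le\tfrac14\sum_iw_ie_i+2BtK^{2/t}.$$

At every level $\log K\le\beta_t$. Combining either bound with (S.5), we obtain
$$\sum_iw_ie_i\le C\beta_t\qquad\text{for all }|T|\le q\text{ and all }w\in\mathcal W_t(q).\tag{S.6}$$

**Step 5: the Kendall matrix.** For each $|T|\le q$, consider the symmetric matrices supported on $T\times T$ with $\|A\|_{op}\le c_0$. This set contains a Frobenius $(1/q)$-net of size at most $(1+2q^{3/2})^{q^2}$. By Lemma 4, (S.4) applies to
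$$\zeta_{i,(T,A)}=\langle A,\xi_i\xi_i^\intercal-\tau\rangle-C_2(\|A\|_F^2+e_i),$$
with $A$ in the net.

Take $w\in\mathcal W_t(q)$, and let $E$ equal $\widehat\tau(w)-\tau$ on $T\times T$ and zero elsewhere. Since $\|E\|_F\le2q$, passing from a general $A$ to the net changes each of $\langle A,E\rangle$ and $\|A\|_F^2$ by at most $2$. Together with (S.6), this gives, for every $A$ in the set,
$$\langle A,E\rangle\le C_2\|A\|_F^2+C\beta_t.$$

Inequality (2.4) of order $1$, applied to the sign features, gives $\|\widehat\tau(w)_{T,T}\|_{op}\le2B$. Lemma 2(a) gives $\|\tau\|_{op}\le\sigma^2$. We may therefore take $A=c_1E$, where
$$c_1=\min\{c_0/(2B+\sigma^2),\ 1/(2C_2)\}.$$
This yields $\|E\|_F^2\le C\beta_t$. The map $x\mapsto\sin(\pi x/2)$ is $(\pi/2)$-Lipschitz, which completes the proof. ∎

### S3. Proofs of Lemma 1 and Theorem 2

*Proof of Lemma 1.* Put $E=\widehat\Sigma-\Sigma$ and $E'=\widehat\Sigma'-\Sigma'$. Since $\Sigma\Delta^*\Sigma'=\Sigma'-\Sigma$, the gradient $G$ of the smooth part of (2.1) at $\Delta^*$ is the symmetric part of
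$$E\Delta^*\widehat\Sigma'+\Sigma\Delta^*E'+E-E'.$$

Let $J$ index the nonzero rows of $\Delta^*$. Then $|J|\le s$ and $\|\Delta^*\|_{op}\le1/\kappa$. Any $s$ entries lie in a set $J'$ of at most $s$ rows, and
$$\|(E\Delta^*\widehat\Sigma')_{J',:}\|_F\le\kappa^{-2}\|E_{J',J}\|_F\le\kappa^{-2}\eta.$$
The second term is bounded in the same way using columns. Also $\|E\|_{[s]},\|E'\|_{[s]}\le\eta$. Hence
$$\|G\|_{[s]}\le4\eta/\kappa^2\le\lambda\sqrt s.$$
In particular, all but the $s$ largest entries of $G$ are at most $\lambda$ in absolute value.

Let $U=\widehat\Delta-\Delta^*$ and let $\mathcal A$ be the support of $\Delta^*$. Treat separately the entries in $\mathcal A$, the $s$ largest entries of $G$ outside $\mathcal A$, and the rest. This gives
$$|\langle G,U\rangle|\le2\lambda\sqrt s\,\|U\|_F+\lambda\|U_{\mathcal A^c}\|_1.$$
The Hessian of the loss has eigenvalues at least $\kappa^2$. Comparing the objective at $\widehat\Delta$ and at $\Delta^*$, we obtain
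$$\tfrac{\kappa^2}2\|U\|_F^2\le|\langle G,U\rangle|+\lambda\|U_{\mathcal A}\|_1-\lambda\|U_{\mathcal A^c}\|_1\le3\lambda\sqrt s\,\|U\|_F.\qquad∎$$

*Proof of Theorem 2.* Apply Theorem 1 to both classes. Since $\Sigma\in\mathcal C$, the projection in step 3 and (1.1) give
$$\|\widehat\Sigma-\Sigma\|_{(2s)}\le\|\widehat\Sigma-\Sigma\|_\bullet\le2\|\widetilde\Sigma(w)-\Sigma\|_\bullet\le2\|\widetilde\Sigma(w)-\Sigma\|_{(q)}\le C\sqrt{\beta_t}.$$
The same holds for $\widehat\Sigma'$. For $C_1$ large enough, Lemma 1 gives the Frobenius bound. Every pair in $\widehat{\mathcal E}\triangle\mathcal E^*$ contributes at least $\theta^2/4$ to $\|\widehat\Delta-\Delta^*\|_F^2$, which gives the second bound. ∎

### S4. Proofs of Theorem 3 and Corollary 1

*Proof of Theorem 3.* By symmetry, assume $m'=m_0$. Put $h=\lceil3\log(4m_0)\rceil$.

**Step 1: the number of hidden directions.** The function $\nu\mapsto\nu\log\{e(5+h/\nu)\}$ is increasing. Let $\nu_0$ be the largest integer at which it is at most $\log K$. The assumption on $K$ gives $K\ge e(5+h)$, so $\nu_0\ge1$.

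Put $x=h/\log K$ and $y=\log(e+x)$. Then
$$\log\{e(5+6xy)\}\le1+\log11+\log(1+x)+\log y\le6y.$$
The function is therefore at most $\log K$ at $\nu=\log K/(6y)$. Since $\nu_0\ge1$, it follows that
$$\nu_0\ge\frac{\log K}{12y}\ge\frac{c\log K}{\log(e+\log m_0/\log K)}.\tag{S.7}$$

**Step 2: a mixture close to a Gaussian.** Fix an integer $1\le\nu\le\nu_0$, and put $k=4\nu+h$. Let $H_\alpha$ be the orthonormal Hermite polynomials on $\mathbb R^\nu$, and define
$$Q(u)=\sum_{|\alpha|>k}2^{-|\alpha|}H_\alpha(u)^2.$$
This is finite everywhere by Mehler's formula. Its standard Gaussian mean is
$$\sum_{|\alpha|>k}2^{-|\alpha|}\le(2/3)^k\sum_\alpha(3/4)^{|\alpha|}=(2/3)^k4^\nu\le\frac1{4m_0}.$$

The mean of an integrable random vector lies in the convex hull of its range. By Carathéodory's theorem, there is thus a discrete random vector $U$ for which $Q$ and all polynomials of degree at most $k$ have their standard Gaussian means. Its number of atoms is at most
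$$\binom{\nu+k}{\nu}+1\le\{e(5+h/\nu)\}^\nu\le K.$$

Let $G$ be standard normal in $\mathbb R^\nu$ and independent of $U$. By Mehler's formula and Jensen's inequality, the $\chi^2$ divergence of the law of $(U+G)/\sqrt2$ from $N(0,I_\nu)$ is
$$\sum_{\alpha\ne0}2^{-|\alpha|}\{\mathbb EH_\alpha(U)\}^2\le\mathbb EQ(U)\le\frac1{4m_0}.\tag{S.8}$$

**Step 3: two instances.** Set
$$b=\min\{\lfloor3/(4\theta)\rfloor,\lfloor\sqrt s\rfloor\}\ge2,\qquad\nu=\min\{\nu_0,\lfloor s/b^2\rfloor\}\ge1.$$
Choose $\nu$ disjoint blocks of $b$ variables, and let $a_1,\dots,a_\nu$ be their indicator vectors divided by $\sqrt b$.

In both instances the first class is a single $N(0,I)$ source. In the null instance the second class is also $N(0,I)$, so there are no edges. In the alternative, a sample of the second class is
$$X=G_0+2^{-1/2}\sum_lU_la_l,\qquad G_0\sim N\Big(0,\ I-\tfrac12\sum_la_la_l^\intercal\Big),$$
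with $G_0$ independent of $U$. The source of the sample is the value of $U$.

All these sources are Gaussian with the same correlation matrix $\Sigma'$. Put $\gamma=1-1/(2b)\in[3/4,1)$. On block $l$,
$$\Sigma'=\gamma^{-1}\big(I-\tfrac12a_la_l^\intercal\big),\qquad(\Sigma')^{-1}=\gamma(I+a_la_l^\intercal),$$
and $\Sigma'$ is the identity elsewhere. Its eigenvalues lie in $[1/2,4/3]$, so $\Sigma'\in\mathcal C$.

The matrix $\Delta^*$ has $\nu b^2\le s$ nonzero entries. Its nonzero off-diagonal entries have absolute value $\gamma/b\ge\theta$. Its number of edges is
$$\nu b(b-1)/2\ge\nu b^2/4\ge c\min\{s,\nu_0/\theta^2\}.\tag{S.9}$$

**Step 4: testing.** The coordinates of $X$ along $a_1,\dots,a_\nu$ have the law of $(U+G)/\sqrt2$. The orthogonal component is standard normal and independent of them. By (S.8), the $\chi^2$ divergence between the two laws of all the data is at most $e^{1/4}-1$. Their total variation distance is therefore below $1/3$.

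By Le Cam's two-point argument, under one of the two laws the number of errors is at least half the edge count in (S.9), with probability at least $1/3$. The alternative law is an average over deterministic label maps. If it is the law in question, the same conclusion holds for one of these maps. Inequality (S.7) completes the proof. ∎

*Proof of Corollary 1.* The empty graph makes at most $s$ errors. Theorem 2 at level $\star$ gives at most $C\theta^{-2}\log K$ errors with probability at least $3/4$. For the lower bound, $m_0\le K^A$ implies $K\ge9\log m_0+28$ once $K$ is large. Theorem 3 then applies, with $\log(e+\log m_0/\log K)\le\log(e+A)$. ∎
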